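\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,comma,numbers,sort&compress]{natbib}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ae}{\mathcal{A}_\epsilon}
\newcommand{\TJ}{\mathcal{T}_J}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Relative gain thresholds for linear $2\times2$ hyperbolic systems with artificial viscosity and feedback on boundary derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding viscosity to a hyperbolic system doubles the number of boundary conditions it needs. Banda and Weldegiyorgis supply the missing ones by applying the feedback matrix $K$ to the derivative as well as to the state. Their stability conditions admit only diagonal $K$. We determine which coupled feedbacks survive this closure for small viscosity and on fine grids. For a $2\times2$ system with speeds of opposite sign and an invertible dissipative $K$, the answer depends on $K$ only through the relative gain $\gamma=k_{11}k_{22}/\det K$, so reducing the size of $K$ does not help. With equal viscosities $\epsilon$, the viscous system is uniformly exponentially stable if $\gamma>0$, ill posed in $L^2$ if $\gamma=0$, and grows at a rate of order $1/\epsilon$ if $\gamma<0$. For fixed Courant numbers in $(0,1)$, the upwind scheme with artificial viscosity is uniformly exponentially stable exactly when $\gamma$ lies in a certain bounded open interval. It is so for all speeds and all such Courant numbers if and only if $-1\le\gamma<2$. Determinant criteria are proved for systems of any size.
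\end{abstract}

\section{Introduction}
A linear hyperbolic system on an interval can be stabilised by feeding its outgoing characteristic variables back to the incoming ones through a matrix $K$. Exponential decay follows from a weighted $L^2$ Lyapunov function when $K$ is \emph{dissipative}, and every sufficiently small matrix is dissipative \cite{CBA,BC}. Discrete Lyapunov functions give corresponding results for the upwind scheme \cite{BH,GS,GH}.

To study the effect of numerical diffusion on the decay, Banda and Weldegiyorgis \cite{BW} introduced a viscous system and an upwind scheme with added viscosity. Both need extra boundary conditions, which are obtained by imposing the feedback law a second time, on the spatial derivative. Later work uses Neumann conditions at the outflow. In that setting Herty, Hinzmann, M\"uller and Thein \cite{HHMT} estimate the Lyapunov function of scalar three-point schemes up to a residual term. Bastin, Coron and Hayat \cite{BCH} show that small diffusion can strengthen or destroy the stability of particular loops with delayed feedback; see \cite{CL} for fourth-order diffusion.

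The theorems of \cite{BW} are stated for a $2\times2$ matrix $K$ subject to algebraic identities. These identities force $K$ to be diagonal (Remark \ref{rem:diag}), so that the two equations do not interact. The existence of the viscous solution is also assumed there. We therefore ask: \emph{which feedback matrices can be applied to both the state and its derivative without losing stability?} One might expect every dissipative matrix to qualify, or at least every small one.

Neither is true. For $2\times2$ systems with speeds of opposite sign and invertible dissipative $K$, we show that stability for small viscosity and on fine grids is decided by
\begin{equation}\label{gamma}
\gamma=\frac{k_{11}k_{22}}{\det K}.
\end{equation}
This is the \emph{relative gain}, introduced by Bristol \cite{Bristol} to measure the interaction of loops in process control. It does not change when the rows or columns of $K$ are rescaled. The viscous system is stable on a half-line of values of $\gamma$ (Theorem \ref{thm:cont}). The scheme, for Courant numbers below one, is stable on a bounded interval (Theorem \ref{thm:main}). Hence either can be stable while the other is unstable. For larger systems with equal viscosities, a block form of Niederlinski's index \cite{Nied} gives an obstruction to stability (Corollary \ref{cor:large}). The plain upwind scheme needs no extra boundary condition and is not affected by these results.

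We use normal modes in place of a Lyapunov function. This method is classical for difference schemes \cite{GKS}, including problems with two boundaries \cite{Tref,Benoit,BCF}, and for viscous boundary layers \cite{GMWZ1,GMWZ2}. Our decay estimates pair two trace estimates, as in Kato's theory of smooth operators \cite{Kato}. The contribution of this paper is the resulting classification of feedback matrices, with decay estimates that are uniform in the viscosity and the mesh. To our knowledge, no stability result for this closure with non-diagonal $K$ was previously available.

Section \ref{sec:cont} sets up the problem and settles the continuous case. Section \ref{sec:main} contains the results for the scheme. In Section \ref{sec:ex} the thresholds are evaluated for the test cases of \cite{BW}.

\section{Motivation and Definition of the Problem}\label{sec:cont}
Consider $m$ equations with speeds $s_ia_i$, where $a_i>0$ and $s_i=\pm1$. Both signs occur and the positive speeds are listed first. Accordingly we write $V=(V^+,V^-)$ and split $K\in\mathbb R^{m\times m}$ into blocks $K_{++},K_{+-},K_{-+},K_{--}$. Put $S=\diag\{s_i\}$, $A=\diag\{a_i\}$ and $D=\diag\{\nu_i\}$ with $\nu_i>0$. The viscous system on $[0,1]$ is
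\begin{equation}\label{visc}
\begin{gathered}
\partial_tV+SA\,\partial_xV=\epsilon D\,\partial_{xx}V,\\
\begin{pmatrix}V^+(t,0)\\V^-(t,1)\end{pmatrix}=K\begin{pmatrix}V^+(t,1)\\V^-(t,0)\end{pmatrix},\qquad
\begin{pmatrix}\partial_xV^+(t,0)\\\partial_xV^-(t,1)\end{pmatrix}=K\begin{pmatrix}\partial_xV^+(t,1)\\\partial_xV^-(t,0)\end{pmatrix}.
\end{gathered}
\end{equation}
For $m=2$ and $D=I$ this is the system of \cite[Lemma 2]{BW}. The modified equation of the upwind scheme corresponds to $\epsilon=\dx$ and $\nu_i=\frac12a_i(1-a_i\dt/\dx)$.

Setting $u(t,x)=(V^+(t,x),V^-(t,1-x))$, we obtain $\partial_tu=\Ae u$ in $L^2((0,1);\mathbb C^m)$, where
\begin{equation}\label{op}
\Ae u=\epsilon Du''-Au',\qquad \operatorname{dom}\Ae=\{u\in H^2:\ u(0)=Ku(1),\ Su'(0)=KSu'(1)\}.
\end{equation}

\begin{defn}\label{def:cont}
System \eqref{visc} is well posed if $\Ae$ generates a $C_0$-semigroup on $L^2$, and ill posed otherwise. It is uniformly exponentially stable, with rate $C_1>0$, if there is $C_2$ such that for all small $\epsilon>0$ it is well posed and $\|e^{t\Ae}\|\le C_2e^{-C_1t}$ for $t\ge0$.

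The matrix $K$ is dissipative, with rate $\eta>0$, if
\begin{equation}\label{diss}
\det(I-KZ)\ne0\quad\text{for all complex } Z=\diag\{z_i\}\text{ with }|z_i|\le e^{\eta/a_i}.
\end{equation}
\end{defn}

By compactness, the existence of such an $\eta$ does not depend on the speeds. It follows from the usual condition of \cite{CBA}, that $\|\Delta K\Delta^{-1}\|_2<1$ for some positive diagonal $\Delta$. For the matrix $K=e^{-\mu/2}I$ used in \cite{BW}, every $\eta<\frac12\mu\min a_i$ is admissible.

\begin{rem}\label{rem:diag}
Lemma 2 and Theorem 7 of \cite{BW} each require two identities of the form $K^\top EK=e^{-\mu}E$ and $K^\top E\Theta K=e^{-\mu}E\Theta$. When the viscosities are positive and small, $E$ and $\Theta$ are invertible diagonal $2\times2$ matrices and the entries of $\Theta$ have opposite signs. Substituting the first identity into the second gives $K^{-1}\Theta K=\Theta$. Hence $K=e^{-\mu/2}\diag\{\pm1,\pm1\}$.
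\end{rem}

We now solve $(\lambda-\Ae)v=f$. Let $\zeta=\epsilon\lambda$ and, with the principal square root,
\[
R_i=\sqrt{a_i^2+4\nu_i\zeta},\qquad p_i=\frac{R_i-a_i}{2\nu_i},\qquad q_i=\frac{R_i+a_i}{2\nu_i},\qquad P=\diag\{p_i\},\quad Q=\diag\{q_i\}.
\]
We work in the half-plane $\re\zeta\ge-\min a_i^2/(8\nu_i)$. There $|p_i|\le|q_i|$, and $|R_i|$, $|q_i|$ and $\re q_i$ are comparable to $(1+|\zeta|)^{1/2}$. The same is true of $\re p_i$ for large $|\zeta|$. Moreover
\begin{equation}\label{rep}
\re p_i(\zeta)\ge p_i(\re\zeta),\quad\text{with strict inequality if }\zeta\notin\mathbb R .
\end{equation}
The general solution of the differential equation is
\begin{equation}\label{gen}
\begin{gathered}
v=v^0+e^{-Px/\epsilon}\alpha+e^{-Q(1-x)/\epsilon}\beta,\qquad\alpha,\beta\in\mathbb C^m,\\
v_i^0(x)=\frac1{R_i}\int_0^xe^{-p_i(x-y)/\epsilon}f_i(y)\,dy+\frac1{R_i}\int_x^1e^{-q_i(y-x)/\epsilon}f_i(y)\,dy .
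\end{gathered}
\end{equation}
Put $g_0=v^0(0)$ and $g_1=v^0(1)$, so that $\epsilon(v^0)'(0)=Qg_0$ and $\epsilon(v^0)'(1)=-Pg_1$. With $X=e^{-P/\epsilon}$ and $Y=e^{-Q/\epsilon}$, the boundary conditions become
\begin{equation}\label{lin}
\begin{aligned}
(I-KX)\alpha-(K-Y)\beta&=Kg_1-g_0,\\
(I-KX)SP\alpha+(K-Y)SQ\beta&=SQg_0+KSPg_1.
\end{aligned}
\end{equation}
Whenever $F=(I-KX)^{-1}$ exists, set $\widetilde K=F(K-Y)$ and $\widetilde B=\widetilde K+SP\widetilde KQ^{-1}S$. Then \eqref{lin} is equivalent to
\begin{equation}\label{red}
\alpha=\widetilde K\beta+F(Kg_1-g_0),\qquad
\widetilde BSQ\beta=F(SQg_0+KSPg_1)-SPF(Kg_1-g_0).
\end{equation}
If $\widetilde B$ is singular, $\lambda$ is an eigenvalue. On any set of parameters where $X$, $F$ and $\widetilde B^{-1}$ are bounded, the solution is unique and
\begin{equation}\label{ab}
|\alpha|+|\beta|\le C(|g_0|+|g_1|),
\end{equation}
because $\|Q^{-1}\|(\|P\|+\|Q\|)$ is bounded. Dropping $X$ and $Y$ from $\widetilde B$ leaves
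\begin{equation}\label{B}
B=K+SPKQ^{-1}S=\Big(k_{ij}\big(1+s_is_j\,p_i/q_j\big)\Big)_{i,j}.
\end{equation}
This matrix is continuous on $\mathbb H=\{\re\zeta\ge0\}\cup\{\infty\}$, with $B(0)=K$ and $B(\infty)=K+SD^{-1/2}KD^{1/2}S$. It is linear in $K$, which is why the size of $K$ plays no part in the thresholds.

We shall use Carleson's embedding theorem \cite[Chapter II]{Garnett} in the following form. Let $\Omega$ be a half-plane or a disc. Let $\Gamma\subset\Omega$ be a curve whose length inside any disc of radius $\rho$ is at most $L\rho$. Then, with an absolute constant $C$,
\begin{equation}\label{carl}
\int_\Gamma|H|^2\,|ds|\le CL\int_{\partial\Omega}|H|^2\,|ds|\qquad\text{for all $H$ in the Hardy space }\mathcal H^2(\Omega).
\end{equation}

\begin{lem}\label{lem:cont}
Let $m$, $A$, $D$ and $K$ be as above.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$, system \eqref{visc} is well posed if and only if $\det B(\infty)\ne0$.
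\item[(ii)] If $\det B(\infty)\ne0$ and $\det B(\zeta_0)=0$ with $\zeta_0\in\mathbb H\setminus\{0\}$, then for small $\epsilon$ the operator $\Ae$ has an eigenvalue $\lambda_\epsilon$ with $\epsilon\lambda_\epsilon=\zeta_0+O(e^{-\kappa/\epsilon})$, for some $\kappa>0$.
\item[(iii)] Let $K$ be dissipative with rate $\eta$. Then \eqref{visc} is uniformly exponentially stable if and only if $\det B$ has no zero in $\mathbb H$. In that case it is so with rate $\eta$.
\end{enumerate}
\end{lem}

The condition in (i) is the classical Birkhoff regularity of the boundary conditions \cite{Naimark}; we include a direct proof.

\begin{proof}
(i) Fix $\epsilon$ and suppose $\det B(\infty)\ne0$. As $\zeta\to\infty$ in $\mathbb H$ we have $X,Y\to0$ and $\widetilde B\to B(\infty)$, so \eqref{ab} applies. Young's inequality gives $\|v^0\|\le C|\zeta|^{-1}\|f\|$. The exponentials in \eqref{gen} have $L^2$ norm $O(|\zeta|^{-1/4})$, and hence $|g_0|+|g_1|\le C|\zeta|^{-3/4}\|f\|$. Thus $\|\lambda(\lambda-\Ae)^{-1}\|$ is bounded in a right half-plane. A densely defined operator with this property generates an analytic $C_0$-semigroup \cite[Section 2.1]{Lunardi}.

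For the converse, fix a smooth function $\phi$ equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. For any smooth $w$ and $k\ge1$, the function
\begin{equation}\label{corr}
v=w-\phi(kx)(e_0+xe_1),\qquad e_0=w(0)-Kw(1),\quad e_1=w'(0)-SKSw'(1),
\end{equation}
belongs to $\operatorname{dom}\Ae$. If $B(\infty)$ is singular, choose $\beta\ne0$ with $(SD^{-1/2}K+KSD^{-1/2})\beta=0$. Take $\zeta=k^2\to\infty$ and $w=e^{-Px/\epsilon}K\beta+e^{-Q(1-x)/\epsilon}\beta$. Since $P/k$ and $Q/k$ tend to $D^{-1/2}$, we have $e_0=o(1)$ and $e_1=o(k)$. So $v-w$ is supported in $[0,1/k]$ and its $j$th derivative is $o(k^j)$. As $w$ solves the homogeneous differential equation, $\|(\lambda-\Ae)v\|=o(k^{3/2})$. On the other hand $\|v\|\ge\|w\|_{L^2(1/2,1)}\ge k^{-1/2}/C$. This violates the bound $\lambda\|v\|\le C\|(\lambda-\Ae)v\|$, which every generator satisfies for large real $\lambda$.

(ii) By \eqref{rep}, all $\re p_i$ have a positive lower bound on a small disc around $\zeta_0$. On that disc $X$, $Y$ and $\widetilde B-B$ are exponentially small in $1/\epsilon$. The analytic function $\det B$ is not identically zero, so its zero at $\zeta_0$ has finite order. Rouch\'e's theorem gives a zero of $\det\widetilde B$ exponentially close to $\zeta_0$.

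(iii) \emph{Necessity.} By (i) and (ii), only a zero at $\zeta=0$, that is $\det K=0$, remains to be excluded. At $\zeta=0$ choose $\beta\ne0$ with $KSQ\beta=0$. The matrix $I-K$ is invertible by \eqref{diss}. Apply \eqref{corr} with $k=1$ to
\[
w=(I-K)^{-1}K\beta+e^{-Q(1-x)/\epsilon}\beta .
\]
Here $e_0=Y\beta$ and $e_1=QY\beta/\epsilon$, so $\|\Ae v\|$ is exponentially small. The interval $[1-\epsilon,1]$ alone gives $\|v\|\ge\sqrt\epsilon/C$. Uniform stability would imply $\|\Ae^{-1}\|\le C_2/C_1$, a contradiction.

\emph{Sufficiency, Step 1.} We show that \eqref{ab} holds uniformly for small $\epsilon$ and $\re\lambda\ge-\eta$. By \eqref{rep},
\[
|X_{ii}|\le e^{-p_i(-\epsilon\eta)/\epsilon}\longrightarrow e^{\eta/a_i}\qquad(\epsilon\to0).
\]
Condition \eqref{diss} persists on a slightly larger closed polydisc. Hence $X$, $F$ and $\widetilde B$ are uniformly bounded, while $Y\to0$ uniformly. Suppose that $\det\widetilde B\to0$ along a sequence with $\epsilon\to0$. Passing to a subsequence, $\zeta\to\zeta_0\in\mathbb H$ and $X\to X_0$. If $\zeta_0\ne0$, then $X_0=0$ and $\widetilde B\to B(\zeta_0)$. If $\zeta_0=0$, then $P\to0$ and $\widetilde B\to(I-KX_0)^{-1}B(0)$. Both limits are invertible, which is a contradiction. So $\widetilde B^{-1}$ is uniformly bounded.

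\emph{Step 2.} Let $\mathcal E_f(\lambda)$ be the sum of the moduli of the $4m$ integrals
\[
\int_0^1e^{-sx}f_i(x)\,dx,\qquad\int_0^1e^{-sx}f_i(1-x)\,dx,\qquad s\in\{p_i/\epsilon,\ q_i/\epsilon\}.
\]
Let $\lambda$ run along a line $\re\lambda=\xi\ge-\eta$. Then $s$ runs once along a branch of a hyperbola, and $|ds|=|d\lambda|/|R_i|$. This curve is convex, so we may take $L=2\pi$. For small $\epsilon$ it lies in $\Omega=\{\re s>-2\eta/a_i\}$. By Plancherel's theorem, each integral, as a function of $s$, has norm at most $C\|f\|$ in $\mathcal H^2(\Omega)$. Therefore \eqref{carl} gives
\begin{equation}\label{trace}
\int_{\re\lambda=\xi}(1+|\zeta|)^{-1/2}\mathcal E_f^2\,|d\lambda|\le C\|f\|^2,
\end{equation}
uniformly in $\xi$ and $\epsilon$.

For $h\in L^2$, the function $W(\lambda)=\langle v-v^0,h\rangle$ is analytic in $\re\lambda>-\eta$. By \eqref{gen} and \eqref{ab},
\[
|W|\le C(1+|\zeta|)^{-1/2}\mathcal E_f\,\mathcal E_{\bar h}.
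\]
By \eqref{trace} and the Cauchy--Schwarz inequality, $W$ has norm at most $C\|f\|\|h\|$ in the Hardy space $\mathcal H^1$ of that half-plane. Such a function is the Laplace transform of $\frac1{2\pi\ii}\int_{\re\lambda=\xi}e^{\lambda t}W\,d\lambda$, which is independent of $\xi>-\eta$. This integral is bounded by $Ce^{-\eta t}\|f\|\|h\|$.

Finally, for $\re\lambda>0$, $v^0$ is the Laplace transform of the solution $u^0$ on the whole line whose initial value is $f$ extended by zero. Young's inequality with the weight $e^{-\mu x}$ gives
\[
\|u_i^0(t)\|_{L^2(0,1)}\le e^{\mu}e^{-(a_i\mu-\epsilon\nu_i\mu^2)t}\|f_i\|.
\]
Take $\mu=2\eta/a_i$ and $\epsilon$ small. By uniqueness of Laplace transforms, $|\langle e^{t\Ae}f,h\rangle|\le Ce^{-\eta t}\|f\|\|h\|$.
\end{proof}

Now let $m=2$ and $\det K\ne0$. Then
\[
q_1q_2\det B=k_{11}k_{22}(p_1+q_1)(p_2+q_2)-k_{12}k_{21}(q_2-p_1)(q_1-p_2).
\]
Since $k_{11}k_{22}=\gamma\det K$ and $k_{12}k_{21}=(\gamma-1)\det K$, it follows that
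\begin{equation}\label{key}
\det B=0\iff(\gamma-1)\Phi=\gamma+1,\qquad
\Phi=\frac{(q_1-p_1)(q_2-p_2)-2p_1q_1-2p_2q_2}{(p_1+q_1)(p_2+q_2)}.
\end{equation}
Thus the excluded gains are the numbers $(\chi+1)/(\chi-1)$, where $\chi\ne1$ is a real value of $\Phi$.

\begin{thm}[The viscous system]\label{thm:cont}
Let $m=2$, let $K$ be invertible with relative gain $\gamma$, and put
\[
\gamma_*=\left(\frac{\sqrt{\nu_1}-\sqrt{\nu_2}}{\sqrt{\nu_1}+\sqrt{\nu_2}}\right)^2 .
\]
\begin{enumerate}
\item[(i)] For each $\epsilon>0$, system \eqref{visc} is ill posed if and only if $\gamma=\gamma_*$.
\item[(ii)] If $\gamma>\gamma_*$ and $K$ is dissipative with rate $\eta$, it is uniformly exponentially stable with rate $\eta$.
\item[(iii)] If $\gamma<\gamma_*$, there are eigenvalues $\lambda_\epsilon$ with $\epsilon\lambda_\epsilon\to\zeta_0>0$ as $\epsilon\to0$. For $a_1=a_2=a$ and $D=I$, $\zeta_0=-a^2/(4\gamma)$.
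\end{enumerate}
\end{thm}

\begin{proof}
From $q_i-p_i=a_i/\nu_i$, $p_iq_i=\zeta/\nu_i$ and $p_i+q_i=R_i/\nu_i$ we get
\[
\Phi(\zeta)=\frac{a_1a_2-2(\nu_1+\nu_2)\zeta}{R_1R_2}
=-\frac{\nu_1+\nu_2}{2\sqrt{\nu_1\nu_2}}\;\frac{\zeta-\xi_0}{\sqrt{\zeta+\xi_1}\sqrt{\zeta+\xi_2}}
\]
with $\xi_0,\xi_1,\xi_2>0$. If $\im\zeta>0$, then $\arg(\zeta-\xi_0)-\arg(\zeta+\xi_i)\in(0,\pi)$ for $i=1,2$, and so $\im\Phi<0$. Hence $\Phi$ is real only on the real axis, and is strictly decreasing on $[0,\infty]$. It decreases from $1$ to $-(\nu_1+\nu_2)/(2\sqrt{\nu_1\nu_2})$. Consequently $(\Phi+1)/(\Phi-1)$ increases from $-\infty$ to $\gamma_*$ on $(0,\infty]$.

By \eqref{key}, $\det B$ has no zero in $\mathbb H$ if $\gamma>\gamma_*$. Its only zero in $\mathbb H$ is $\infty$ if $\gamma=\gamma_*$, and is a positive number if $\gamma<\gamma_*$. Lemma \ref{lem:cont} now gives the three statements. In the special case of (iii), $(\Phi+1)/(\Phi-1)=-a^2/(4\zeta)$.
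\end{proof}

A singular dissipative $K$ never gives uniform exponential stability, by Lemma \ref{lem:cont}(iii). So all dissipative $2\times2$ matrices are classified. For larger systems we have the following tests.

\begin{cor}\label{cor:large}
Let $m\ge2$ and $D=I$. Then \eqref{visc} is well posed if and only if $K_{++}$ and $K_{--}$ are invertible. Assume that they are.
\begin{enumerate}
\item[(i)] If $\det K/(\det K_{++}\det K_{--})<0$, then for all speeds there are eigenvalues with $\epsilon\lambda_\epsilon\to\zeta_0>0$.
\item[(ii)] If $K$ is dissipative and $|k_{ii}|>\sum_{j\ne i}|k_{ij}|$ for all $i$, then \eqref{visc} is uniformly exponentially stable for all speeds.
\item[(iii)] If $K$ is dissipative and all $a_i$ equal $a$, then \eqref{visc} is uniformly exponentially stable if and only if every eigenvalue of $K_{++}^{-1}K_{+-}K_{--}^{-1}K_{-+}$ has real part less than $1$.
\end{enumerate}
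\end{cor}

\begin{proof}
We apply Lemma \ref{lem:cont}. Here $B(\infty)=2\diag\{K_{++},K_{--}\}$, which gives the first claim. In case (i), the real function $\det B$ changes sign on $[0,\infty]$.

For (ii), write $B=(k_{ij}\pi_{ij})$. The factors $\pi_{ij}=1+s_is_j\zeta/(q_iq_j)$ are symmetric, and
\[
q_iq_j\pi_{ij}\pi_{ji}=\tfrac12(R_iR_j+a_ia_j+4s_is_j\zeta),\qquad q_iq_j\pi_{ii}\pi_{jj}=R_iR_j .
\]
Let $\re\zeta\ge0$. Since $|R_i|^4=a_i^4+8a_i^2\re\zeta+16|\zeta|^2$, the Cauchy--Schwarz inequality gives
\[
|a_ia_j\pm4\zeta|^2\le a_i^2a_j^2+8a_ia_j\re\zeta+16|\zeta|^2\le|R_iR_j|^2 .
\]
Hence $|\pi_{ij}|^2\le|\pi_{ii}\pi_{jj}|$. After dividing row $i$ and column $i$ by $|\pi_{ii}|^{1/2}$ for each $i$, the matrix $B$ is strictly diagonally dominant and so invertible.

For (iii), $qB=\left(\begin{smallmatrix}RK_{++}&aK_{+-}\\aK_{-+}&RK_{--}\end{smallmatrix}\right)$. By the Schur complement formula, this is singular exactly when $R^2/a^2=1+4\zeta/a^2$ is an eigenvalue of the stated matrix.
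\end{proof}

We next turn to the scheme, whose stable set has a different shape.

\section{Main results}\label{sec:main}
Let $\dx=1/J$ and keep $\dt/\dx$ fixed. Throughout this section we assume
\begin{equation}\label{cfl}
0<c_i:=a_i\frac{\dt}{\dx}<1,\qquad\text{and put}\quad d_i=\tfrac12c_i(1-c_i),\quad b_i=1-c_i-2d_i=(1-c_i)^2 .
\end{equation}
The scheme of \cite[Section 3]{BW} discretises the modified equation by upwind differences for the transport term and central differences for the viscous term. We number the cells of the left-moving components from right to left. The scheme then reads
\begin{subequations}\label{scheme}
\begin{gather}
u_{i,j}^{n+1}=(c_i+d_i)u_{i,j-1}^n+b_iu_{i,j}^n+d_iu_{i,j+1}^n,\qquad i=1,\dots,m,\quad j=1,\dots,J,\label{int}\\
u_0^n=Ku_J^n,\qquad S(u_1^n-u_0^n)=KS(u_{J+1}^n-u_J^n),\label{dbc}
\end{gather}
\end{subequations}
where $u_j^n=(u_{i,j}^n)_i$. Conditions \eqref{dbc} determine the ghost values uniquely exactly when $K$ is invertible, which we now assume. The scheme is then an iteration $u^{n+1}=\TJ u^n$ on the interior values. We use the Euclidean norm, which gives the same operator norm as the discrete $L^2$ norm.

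\begin{defn}[Discrete uniform exponential stability]\label{def:disc}
The scheme \eqref{scheme} is uniformly exponentially stable, with rate $C_1>0$, if there are $C_2$ and $J_0$ such that $\|\TJ^n\|\le C_2e^{-C_1n\dt}$ for all $n\ge0$ and $J\ge J_0$.
\end{defn}

Let $R_i(z)$ be the branch of $\sqrt{(z-b_i)^2-4d_i(c_i+d_i)}$ with $R_i\sim z$ at infinity. It is analytic and nonzero for $|z|>b_i+2\sqrt{d_i(c_i+d_i)}$, and this radius equals $1-(\sqrt{c_i+d_i}-\sqrt{d_i})^2<1$. The roots of $d_ir^2-(z-b_i)r+c_i+d_i=0$ are $r_i$ and $1/\ell_i$, where
\[
r_i=\frac{z-b_i-R_i}{2d_i},\qquad \ell_i=\frac{d_i}{c_i+d_i}\,r_i,\qquad r_i(1)=1,\qquad r_i'=-\frac{r_i}{R_i},\qquad R_i(1)=c_i .
\]
The identity $r_i=z^{-1}(c_i+d_i+b_ir_i+d_ir_i^2)$ shows that $r_i$ is a power series in $1/z$ with nonnegative coefficients. Those of $z^{-1}$ and $z^{-2}$ are positive. Hence
\begin{equation}\label{rbound}
|r_i(z)|\le r_i(|z|),\qquad |r_i(z)|<1\ \text{ for }|z|\ge1,\ z\ne1,\qquad|\ell_i|<\tfrac13|r_i| .
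\end{equation}
In this section we put
\[
p_i=1-r_i,\qquad q_i=1/\ell_i-1,\qquad X=\diag\{r_i^J\},\qquad Y=\diag\{\ell_i^J\},
\]
and define $P$, $Q$, $F$, $\widetilde B$ and $B$ by the same formulae as before. Then $B(1)=B(\infty)=K$.

\begin{lem}\label{lem:disc}
Let $m\ge2$, let $K$ be invertible and assume \eqref{cfl}.
\begin{enumerate}
\item[(i)] If $\det B(z_0)=0$ and $|z_0|\ge1$, then for large $J$ the matrix $\TJ$ has an eigenvalue $z_0+O(e^{-\kappa J})$, for some $\kappa>0$. The scheme is then not uniformly exponentially stable.
\item[(ii)] If $\det B$ has no zero in $|z|\ge1$ and $K$ is dissipative with rate $\eta$, the scheme is uniformly exponentially stable with rate $\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider $(z-\TJ)v=f$ and extend $f$ by zero. The interior equations have the general solution
\[
v_{i,j}=v_{i,j}^0+r_i^j\alpha_i+\ell_i^{J-j}\beta_i,\qquad
v^0_{i,j}=\frac1{R_i}\Big(\sum_{k\le j}r_i^{j-k}f_{i,k}+\sum_{k>j}\ell_i^{k-j}f_{i,k}\Big),\qquad0\le j\le J+1 .
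\]
With $g_0=v_0^0$ and $g_1=v_J^0$ we have $v_1^0-v_0^0=Qg_0$ and $v_{J+1}^0-v_J^0=-Pg_1$. So \eqref{dbc} is again the system \eqref{lin}, and \eqref{red} and \eqref{ab} apply as before.

(i) We have $z_0\ne1$, and $\det B$ is not identically zero. By \eqref{rbound}, $X$ and $Y$ are exponentially small in $J$ on a disc around $z_0$. Rouch\'e's theorem gives a zero of $\det\widetilde B$ exponentially close to $z_0$. The corresponding solution is nonzero on the interior cells, since two consecutive values determine $\alpha$ and $\beta$. Uniform stability would confine the spectrum to $|z|\le e^{-C_1\dt}$, which fails for large $J$.

(ii) For $|z|\ge e^{-\eta\dt}$, \eqref{rbound} gives
\[
|X_{ii}|\le r_i(e^{-\eta\dt})^J=\big(1+\eta\dt/c_i+O(\dt^2)\big)^J\longrightarrow e^{\eta/a_i},
\]
and $Y\to0$ uniformly. We repeat Step 1 of the proof of Lemma \ref{lem:cont}. Along a sequence with $J\to\infty$, $z\to z_0$ and $X\to X_0$, the limit of $\widetilde B$ is $B(z_0)$ if $z_0\neq1$ (including $z_0=\infty$), and $(I-KX_0)^{-1}K$ if $z_0=1$. So for large $J$ there is no eigenvalue in $|z|\ge e^{-\eta\dt}$, estimate \eqref{ab} holds there uniformly, and
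\begin{equation}\label{cauchy}
\TJ^nf=\frac1{2\pi\ii}\oint_{|z|=e^{-\eta\dt}}z^nv\,dz .
\end{equation}

The contribution of $v^0$ to \eqref{cauchy} is the solution of \eqref{int} on $\mathbb Z$ with initial value $f$. Multiply its $i$th component by $e^{-\mu j\dx}$, with $\mu=2\eta/a_i$. Each step then multiplies the $\ell^2$ norm by at most
\[
(c_i+d_i)e^{-\mu\dx}+b_i+d_ie^{\mu\dx}=1-2\eta\dt+O(\dt^2)\le e^{-\eta\dt}.
\]
On the interior cells this contribution therefore has norm at most $Ce^{-\eta n\dt}\|f\|$.

Let $\mathcal E_f$ be the sum of the moduli of $\sum_jf_{i,j}s^j$ and $\sum_jf_{i,j}s^{J-j}$ over all $i$ and $s\in\{r_i,\ell_i\}$. On the contour, $|\langle v-v^0,h\rangle|\le C\mathcal E_f\mathcal E_{\bar h}$ by \eqref{ab}. The maps $z\mapsto r_i$ and $z\mapsto\ell_i$ are bi-Lipschitz on the contour, uniformly in $J$, because $z=b_i+(c_i+d_i)/r_i+d_ir_i$. Their images lie in a disc $|s|<1+C/J$. On this disc, the $\mathcal H^2$ norm of a polynomial of degree at most $J$ is at most a constant times the Euclidean norm of its coefficients. Hence \eqref{carl} gives $\oint\mathcal E_f^2\,|dz|\le C\|f\|^2$. By the Cauchy--Schwarz inequality, the contribution of $v-v^0$ to \eqref{cauchy} also has norm at most $Ce^{-\eta n\dt}\|f\|$.
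\end{proof}

Now let $m=2$ and $w=z-1$. The equivalence \eqref{key} is purely algebraic and still holds. We have $q_i-p_i=(w+c_i)/d_i$, $p_iq_i=w/d_i$ and $p_i+q_i=R_i/d_i$. Therefore $\Phi(z)=N_0(w)/(R_1R_2)$ and $R_i^2=N_i(w)$, where
\begin{equation}\label{N}
\begin{aligned}
N_0(w)&=(w+c_1)(w+c_2)-2(d_1+d_2)w=w^2+(c_1^2+c_2^2)w+c_1c_2,\\
N_i(w)&=(w+c_i)^2+4d_iw=w^2+2c_i(2-c_i)w+c_i^2,\qquad i=1,2 .
\end{aligned}
\end{equation}
Unlike its continuous counterpart, this function takes real values at non-real points. The next lemma shows that these values still form a single interval.

\begin{lem}\label{lem:range}
Assume \eqref{cfl}. The real values of $\Phi$ on $\{|z|\ge1\}\cup\{\infty\}$ form an interval $[\chi_-,\chi_+]$ with $0<\chi_-<1<\chi_+\le3$, where
\begin{equation}\label{chi}
\chi_+=\Phi(-1)=\frac{4-2c_1^2-2c_2^2+c_1c_2}{\sqrt{(4-8c_1+5c_1^2)(4-8c_2+5c_2^2)}} .
\end{equation}
There is exactly one point with $|z|=1$ and $\im z>0$ at which $\Phi$ is real, and its value there is $\chi_-$.
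\end{lem}

\begin{proof}
We have $\Phi(1)=\Phi(\infty)=1$. By \eqref{N}, $N_0(-2)>(2-c_1)(2-c_2)$ and $0<N_i(-2)<(2-c_i)^2$. Both $R_i(-1)$ are negative, so $\Phi(-1)$ is given by \eqref{chi} and exceeds $1$.

\emph{Step 1: $\Phi$ is real at no more than one point of the open upper semicircle.} Substitute $z=(1+y)/(1-y)$ and, for $k=0,1,2$, put
\[
\Pi_k(y)=(1-y)^2\frac{N_k(w)}{N_k(0)}=1+\sigma_ky+\tau_ky^2,\qquad \tau_k=\frac{N_k(-2)}{N_k(0)}>0 .
\]
Then $\Phi^2=\Pi_0^2/(\Pi_1\Pi_2)$, and for $i=1,2$
\[
\sigma_0=2\Big(\frac{c_1}{c_2}+\frac{c_2}{c_1}-1\Big)>0,\qquad\sigma_i=\frac8{c_i}-6>0,\qquad
\sigma_i^2-4\tau_i=\frac{16(1-c_i)(3-c_i)}{c_i^2}>0 .
\]
The semicircle is $y=\ii\omega$ with $\omega>0$. There $\psi_k=\arg\Pi_k(\ii\omega)$ lies in $(0,\pi)$, and by continuity from $z=1$,
\[
\Psi(\omega)=\psi_0-\tfrac12(\psi_1+\psi_2)\in(-\pi,\pi)
\]
is an argument of $\Phi$. So $\Phi$ is real only where $\Psi=0$, and it is positive there. We distinguish two cases.

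Suppose first that $\sigma_0^2\le4\tau_0$. Differentiating $\cot\psi_k=(1-\tau_k\omega^2)/(\sigma_k\omega)$ gives
\[
\omega\psi_k'=\sin\psi_k\sqrt{\cos^2\psi_k+4\tau_k\sigma_k^{-2}\sin^2\psi_k}.
\]
At a zero of $\Psi$, concavity of the sine yields
\[
\omega\Psi'>\sin\psi_0-\tfrac12(\sin\psi_1+\sin\psi_2)\ge0 .
\]
Hence there is at most one zero.

Suppose now that $\sigma_0^2>4\tau_0$. We use a variation-diminishing argument in the sense of \cite{Karlin}. All three polynomials factor as $\Pi_k=(1+t_ky)(1+t_k'y)$ with $0<t_k<t_k'$. By symmetry we may assume $c_2\le c_1$. The zeros of $N_0$ are $-x$ and $-x'$, where $x=2/(1+t_0)$ and $x'=2/(1+t_0')$. By \eqref{N},
\[
(c_1-x')(c_2-x')=-2(d_1+d_2)x'<0,
\]
so $x'>c_2>c_2^2$. Thus $x=c_1^2+c_2^2-x'<c_1^2\le c_1/(2-c_1)$, which means
\begin{equation}\label{t0}
t_0>\frac4{c_1}-3=\frac{t_1+t_1'}2 .
\end{equation}
Put $G_k(\theta)=\min\{\theta,t_k\}+\min\{\theta,t_k'\}$ and $G=G_0-\frac12(G_1+G_2)$. By \eqref{t0} and concavity, $\min\{\theta,t_0\}\ge\frac12G_1(\theta)$. For $\theta\le t_0'$ we also have $\min\{\theta,t_0'\}=\theta\ge\frac12G_2(\theta)$. So $G\ge0$ on $[0,t_0']$. Beyond $t_0'$ the function $G$ is nonincreasing, and it eventually equals
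\[
\sigma_0-\tfrac12(\sigma_1+\sigma_2)=\frac{2(c_1+c_2)(c_1+c_2-2)}{c_1c_2}<0 .
\]
Hence there is $\theta_*$ such that $G\ge0$ on $[0,\theta_*]$ and $G\le0$ on $[\theta_*,\infty)$.

We have $\psi_k=\arctan(t_k\omega)+\arctan(t_k'\omega)$. Differentiation in $t$ verifies that
\[
\arctan(t\omega)=\int_0^\infty\min\{\theta,t\}\frac{2\omega^3\theta}{(1+\theta^2\omega^2)^2}\,d\theta .
\]
Consequently
\[
\frac{(1+\theta_*^2\omega^2)^2}{2\omega^3}\,\Psi(\omega)=\int_0^\infty\theta\,G(\theta)\left(\frac{1+\theta_*^2\omega^2}{1+\theta^2\omega^2}\right)^2d\theta .
\]
The quotient in brackets increases with $\omega$ when $\theta<\theta_*$ and decreases when $\theta>\theta_*$. So the right-hand side is strictly increasing, and again $\Psi$ has at most one zero.

\emph{Step 2: the interval.} Let $\Sigma$ be the compact set of real values in question. The function $\Phi$ is nonconstant and analytic on $\{|z|>1\}\cup\{\infty\}$. By the open mapping theorem, $1=\Phi(\infty)$ is an interior point of $\Sigma$ in $\mathbb R$, and each boundary point of $\Sigma$ is a value taken on the unit circle. By Step 1 and conjugation, the only candidates are $\Phi(-1)>1$ and at most one further positive number. Since $\min\Sigma<1<\max\Sigma$ are boundary points, that further number exists and equals $\min\Sigma$, and $\max\Sigma=\Phi(-1)$. There is no boundary point between them, so $\Sigma$ is the whole interval.

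\emph{Step 3: $\chi_+\le3$.} Write $c_{1,2}=c\pm h$ and $\varrho=c-(4+2\ii)/5$. The numerator in \eqref{chi} is $4-3c^2-5h^2$, and the denominator is $5|\varrho^2-h^2|$. If $c\ge2/5$, then $\re\varrho^2\le0$, and so
\[
15|\varrho^2-h^2|\ge15|\varrho|^2=4-3c^2+2(2-3c)^2\ge4-3c^2 .
\]
If $c<2/5$, then $15|\varrho^2-h^2|\ge15|\im\varrho^2|>24/5>4$. In both cases $\chi_+\le3$.
\end{proof}

\begin{thm}[Stability]\label{thm:main}
Let $m=2$, let $K$ be invertible with relative gain $\gamma$, and assume \eqref{cfl}. The numbers $\gamma_\pm=(\chi_\pm+1)/(\chi_\pm-1)$ depend only on $c_1,c_2$ and satisfy $\gamma_-<-1$ and $\gamma_+\ge2$.
\begin{enumerate}
\item[(i)] Let $K$ be dissipative with rate $\eta$. The scheme \eqref{scheme} is uniformly exponentially stable if and only if
\[
\gamma_-<\gamma<\gamma_+ ,
\]
and in that case it is so with rate $\eta$.
\item[(ii)] If $\gamma\notin[\gamma_-,\gamma_+]$, there is $\rho>1$ such that the spectral radius of $\TJ$ is at least $\rho$ for all large $J$.
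\item[(iii)] If $c_1=c_2=c$, then
\[
\gamma_-=-\frac{2-c}{2(1-c)},\qquad\gamma_+=\frac{(2-c)^2}{4c(1-c)} .
\]
\item[(iv)] A dissipative $K$ gives a uniformly exponentially stable scheme for every choice of $a_1,a_2$ and $\dt/\dx$ satisfying \eqref{cfl} if and only if $-1\le\gamma<2$.
\end{enumerate}
\end{thm}

\begin{proof}
The map $\chi\mapsto(\chi+1)/(\chi-1)$ sends $[\chi_-,1)$ onto $(-\infty,\gamma_-]$ and $(1,\chi_+]$ onto $[\gamma_+,\infty)$. The bounds on $\gamma_\pm$ follow from $\chi_->0$ and $\chi_+\le3$. By \eqref{key} and Lemma \ref{lem:range}, $\det B$ has a zero in $|z|\ge1$ exactly when $\gamma\le\gamma_-$ or $\gamma\ge\gamma_+$. Lemma \ref{lem:disc} gives (i).

The only real values of $\Phi$ on the unit circle are $\chi_-$, $1$ and $\chi_+$. In case (ii) the zero therefore has modulus greater than $1$, and Lemma \ref{lem:disc}(i) applies.

For equal Courant numbers $\Phi=N_0/N_1$, and \eqref{key} becomes
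\begin{equation}\label{quad}
(w+c)^2+2c(1-c)\gamma w=0 .
\end{equation}
Setting $w=-2$ gives $\gamma_+$. For non-real $w$, the quotient $(w+c)^2/w=w+2c+c^2/w$ is real only if $|w|=c$. On the unit circle $2\re w=-|w|^2$, so the quotient then equals $2c-c^2$. This gives $\gamma_-$ and proves (iii).

Sufficiency in (iv) follows from (i) and the bounds on $\gamma_\pm$. For necessity use (iii): $\gamma_+=2$ at $c=2/3$, and $\gamma_-\to-1$ as $c\to0$.
\end{proof}

\section{Explicit computations}\label{sec:ex}
We evaluate the thresholds for the three systems considered in \cite{BW}, with the speeds used there. All values come from the closed formulae above; no simulations are involved.

\subsection{Example 1: linear wave equation}
Here $a_1=a_2=1$ and we take $D=I$. The viscous system is stable for $\gamma>0$. The scheme is stable for $-3/2<\gamma<9/4$ at $c=0.5$, and for $-21/2<\gamma<441/76$ at $c=0.95$. Table \ref{tab} lists five feedbacks $K=\delta K_0$. For $0<\delta<1/5$ their absolute row sums are less than one, so all are dissipative. The limits of the unstable eigenvalues follow from Theorem \ref{thm:cont}(iii) and \eqref{quad}, and do not depend on $\delta$.

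\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccc}
\hline
$K_0$&$\gamma$&viscous system, $\epsilon\to0$&scheme, $c=0.5$, $J\to\infty$\\
\hline
$\left(\begin{smallmatrix}2&3\\1&1\end{smallmatrix}\right)$&$-2$&$\epsilon\lambda\to1/8$&$z\to1\pm\ii/2$\\
$\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$&$-1/3$&$\epsilon\lambda\to3/4$&stable\\
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$&$0$&ill posed&stable\\
$\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$&$1/2$&stable&stable\\
$\left(\begin{smallmatrix}3&2\\1&1\end{smallmatrix}\right)$&$3$&stable&$z\to-(1+\sqrt{21})/4$\\
\hline
\end{tabular}
\caption{Five arbitrarily small feedbacks for the wave equation. Stability is meant in the sense of Definitions \ref{def:cont} and \ref{def:disc}.}
\label{tab}
\end{table}

\subsection{Example 2: isothermal Euler equations}
The linearised system has $a_1=1.2$ and $a_2=0.8$. At CFL number $0.5$ we have $c_1=1/2$ and $c_2=1/3$, and the viscosities of the modified equation are in the ratio $9:8$. The threshold for that equation and the upper threshold for the scheme are
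\[
\gamma_*=(3-2\sqrt2)^4\approx8.7\times10^{-4},\qquad\gamma_+=\frac{62+3\sqrt{85}}{62-3\sqrt{85}}\approx2.61 .
\]

\subsection{Example 3: Saint-Venant equations}
Here $a_1=8.761$ and $a_2=3.761$. At CFL number $0.5$ we find $\gamma_*\approx9.6\times10^{-3}$ and $\gamma_+\approx3.03$.

Suppose each gate of the channel uses only measurements at its own end. Then $k_{11}=k_{22}=0$ and $\gamma=0$. If $0<|k_{12}k_{21}|<1$, condition \eqref{diss} holds for every
\[
0<\eta<-\frac{\ln|k_{12}k_{21}|}{1/a_1+1/a_2},
\]
and the right-hand side is the exact decay rate of the linearised hyperbolic system. By Theorem \ref{thm:main} the scheme attains each of these rates on fine grids.

By Theorem \ref{thm:cont}, the viscous system with the same $K$ is ill posed if $\nu_1=\nu_2$ and unstable for small $\epsilon$ otherwise. In the latter case, solving $(q_2-p_1)(q_1-p_2)=0$ gives
\[
\epsilon\lambda_\epsilon\longrightarrow\frac{(a_1+a_2)(a_1\nu_2+a_2\nu_1)}{(\nu_1-\nu_2)^2}.
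\]
For such local feedback, the modified equation with the boundary conditions in \eqref{visc} therefore fails to predict the stability of the scheme.

\section{Conclusion}
When the feedback matrix acts on the boundary derivatives as well as on the state, dissipativity does not ensure stability under artificial viscosity. For $2\times2$ systems with speeds of opposite sign and invertible dissipative $K$, the exact additional condition is $\gamma>\gamma_*$ for the viscous system and $\gamma_-<\gamma<\gamma_+$ for the scheme. Neither condition implies the other, and neither can be reached by reducing the gain.

The stability statements concern small viscosity and fine grids, and unlike the estimates of \cite{BW} for diagonal $K$ they come with a prefactor that is not explicit. The case in which a Courant number equals one is not covered, because the corresponding component is then not damped at high frequencies. For larger systems it remains open whether the criteria of Lemmas \ref{lem:cont} and \ref{lem:disc} have an equally simple form for arbitrary speeds.

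\begin{thebibliography}{99}

\bibitem{BH} M.~K. Banda and M.~Herty. Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws. \emph{Math. Control Relat. Fields}, 3(2):121--142, 2013.

\bibitem{BW} M.~K. Banda and G.~Y. Weldegiyorgis. The effect of artificial viscosity on numerical boundary feedback control of linear hyperbolic systems. arXiv:2006.02484, 2020.

\bibitem{BC} G.~Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.

\bibitem{BCH} G.~Bastin, J.-M. Coron, and A.~Hayat. Diffusion and robustness of boundary feedback stabilization of hyperbolic systems. arXiv:2212.04879, 2022.

\bibitem{Benoit} A.~Benoit. Stability of finite difference schemes approximation for hyperbolic boundary value problems in an interval. \emph{Math. Comp.}, 91(335):1171--1212, 2022.

\bibitem{BCF} R.~Bonnet-Eymard, J.-F. Coulombel, and G.~Faye. Amplification of numerical wave packets for transport equations with two boundaries. arXiv:2504.00667, 2025.

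\bibitem{Bristol} E.~H. Bristol. On a new measure of interaction for multivariable process control. \emph{IEEE Trans. Automat. Control}, 11(1):133--134, 1966.

\bibitem{CL} E.~Cerpa and F.~Labra. Effect of a fourth-order diffusion term on the robustness of the transfer function stability for hyperbolic systems. arXiv:2611.05845, 2026.

\bibitem{CBA} J.-M. Coron, G.~Bastin, and B.~d'Andr\'ea-Novel. Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems. \emph{SIAM J. Control Optim.}, 47(3):1460--1498, 2008.

\bibitem{Garnett} J.~B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{GH} S.~Gerster and M.~Herty. Discretized feedback control for systems of linearized hyperbolic balance laws. \emph{Math. Control Relat. Fields}, 9(3), 2019.

\bibitem{GS} S.~G\"ottlich and P.~Schillen. Numerical discretization of boundary control problems for systems of balance laws: Feedback stabilization. \emph{Eur. J. Control}, 35:11--18, 2017.

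\bibitem{GMWZ1} O.~Gu\`es, G.~M\'etivier, M.~Williams, and K.~Zumbrun. Viscous boundary value problems for symmetric systems with variable multiplicities. \emph{J. Differential Equations}, 244:309--387, 2008.

\bibitem{GMWZ2} O.~Gu\`es, G.~M\'etivier, M.~Williams, and K.~Zumbrun. Viscous boundary layers in hyperbolic-parabolic systems with Neumann boundary conditions. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 47:181--243, 2014.

\bibitem{GKS} B.~Gustafsson, H.-O. Kreiss, and A.~Sundstr\"om. Stability theory of difference approximations for mixed initial boundary value problems. II. \emph{Math. Comp.}, 26:649--686, 1972.

\bibitem{HHMT} M.~Herty, K.~Hinzmann, S.~M\"uller, and F.~Thein. Numerical boundary control of multi-dimensional hyperbolic equations. arXiv:2410.21890, 2024.

\bibitem{Karlin} S.~Karlin. \emph{Total Positivity}, Vol.~I. Stanford University Press, 1968.

\bibitem{Kato} T.~Kato. Wave operators and similarity for some non-selfadjoint operators. \emph{Math. Ann.}, 162:258--279, 1966.

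\bibitem{Lunardi} A.~Lunardi. \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser, 1995.

\bibitem{Naimark} M.~A. Naimark. \emph{Linear Differential Operators}, Part I. Ungar, 1967.

\bibitem{Nied} A.~Niederlinski. A heuristic approach to the design of linear multivariable interacting control systems. \emph{Automatica}, 7:691--701, 1971.

\bibitem{Tref} L.~N. Trefethen. Stability of finite-difference models containing two boundaries or interfaces. \emph{Math. Comp.}, 45:279--300, 1985.

\end{thebibliography}
\end{document}
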